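\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\hfill{$\rule{6pt}{6pt}$}}
\newenvironment{proof}{\noindent{\bf Proof}:}{\qed\medskip}

\newcommand{\E}{{\mathbb{E}}}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\C}{{\bf{C}}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\be}{{\mathbf{e}}}
\newcommand{\one}{{\mathbf{1}}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\BC}{\operatorname{BC}}

\title{\bf Removing the error from short $2$-probe smooth codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\C:\{0,1\}^n\to\{0,1\}^m$ be a $(2,c,\epsilon)$ smooth code with a
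non-adaptive decoder. Jain gave a classical proof that $m$ is exponential
in $n$ when $c$ is constant and $\epsilon=O(1/n^2)$. Kerenidis and de Wolf
had shown this for constant $\epsilon$ by a quantum argument. We ask
whether constant error can simply be removed: do the pairs of positions
that the decoder reads also decode some \emph{linear} code with \emph{no}
error?

We show that they do if the code is short. Let $m\le 2^{Kn/c}$ with
$K\ge1$. Then there is a linear code of length $m$ that is decoded exactly
by all but an $O((\epsilon K)^{1/6}+c/n)$ fraction of the decoder's pairs.
For any fixed $\epsilon<1/2$ and large enough $n/c$, there is one that is
decoded exactly by a $2^{-O(K)}$ fraction. The proofs use Shannon entropy
along a random walk. Some bound on the length is necessary: the first
statement can fail completely at $K=\exp(O(\log^2(1/\epsilon)))$.
\end{abstract}

\section{Introduction}

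Smooth codes are due to Katz and Trevisan~\cite{KT}. We use the parameters
of Jain~\cite{Jain}.

\begin{definition}
Let $c>1$ and $0\le\epsilon<1/2$. A map $\C:\{0,1\}^n\to\{0,1\}^m$ is a
$(2,c,\epsilon)$ smooth code with decoder $\cA$ if the following hold.
\begin{enumerate}
\item Given $i\in[n]$, the decoder draws a set $Q_i\subseteq[m]$ of at
most two positions, independently of the codeword, and reads only these.
\item For all $i$ and $j$, $\Pr[j\in Q_i]\le c/m$.
\item For all $x$ and $i$, $\Pr[\cA(\C(x),i)\ne x_i]\le\epsilon$.
\end{enumerate}
\end{definition}

Goldreich, Karloff, Schulman and Trevisan~\cite{GKST} showed that linear
codes of this kind have exponential length, for a combinatorial reason.
Write the $j$-th bit of the codeword as $\langle v_j,x\rangle$ with
$v_j\in\F_2^n$. A typical pair $\{j,k\}$ that determines $x_i$ has
$v_j+v_k=\be_i$, the $i$-th unit vector. So the decoder's pairs map to
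edges of the hypercube, and an isoperimetric inequality applies. The
following quantity measures how much of this structure an arbitrary decoder
has.

\begin{definition}
The \emph{linear value} of $\cA$ is
$$\lin(\cA)=\max_{v:[m]\to\F_2^n}\ \Pr_{i\in[n],\,Q_i}
\big[\,Q_i\mbox{ is a pair }\{j,k\}\mbox{ with }v_j+v_k=\be_i\,\big].$$
\end{definition}

For nonlinear codes with constant error, Kerenidis and de Wolf~\cite{KdW}
proved the exponential bound by a quantum argument. Jain~\cite{Jain} sought
a classical one, and found an entropy argument that works for
$\epsilon\le c^2/8n^2$. A proof for constant error without quantum
information was later given by Ben-Aroya, Regev and de Wolf~\cite{BRW}.
These arguments bound the length, but do not produce a linear code. Nor is
nonlinearity useless: Woodruff~\cite{Woodruff} showed that it can shorten
$2$-probe locally decodable codes.

We ask whether constant error really gives decoders more freedom than the
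tiny error of~\cite{Jain}. Tiny error is easily removed. If $\cA$ outputs
parities, then the affine map that agrees with $\C$ on a random affine
basis of $\F_2^n$ gives $\lin(\cA)\ge1-(n+1)\epsilon$. One may also view
the equations $v_j+v_k=\be_i$ as a unique game with $2^n$ labels. But the
loss $O(\sqrt{\epsilon n})$ in the rounding of~\cite{CMM} is again small
only when $\epsilon\ll1/n$. We know of no earlier result that goes past
this threshold.

We show that the threshold depends on the length. It is a constant for
codes whose exponent $\log m$ is optimal up to a constant factor.

\begin{theorem}
\label{thm:main}
Let $\C:\{0,1\}^n\to\{0,1\}^m$ be a $(2,c,\epsilon)$ smooth code with
decoder $\cA$. Let $K\ge1$ satisfy $m\le2^{Kn/c}$.
\begin{enumerate}
\item $\lin(\cA)\ge1-50(\epsilon K)^{1/6}-8c/n$.
\item Let $\gamma=1-2\epsilon$. There is an absolute constant $B$ such
that if $n/c\ge(2/\gamma)^B$, then
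$\lin(\cA)\ge\exp\big(-K(2/\gamma)^B\big)$.
\end{enumerate}
\end{theorem}

If $\lin(\cA)\ge1-\alpha^2$ with $0<\alpha<1$, then at least $(1-\alpha)n$
indices $i$ have a good pair with probability at least $1-\alpha$. Set the
other message bits to zero and condition $Q_i$ on being good. The result is
a linear $(2,c/(1-\alpha),0)$ smooth code of length $m$, decoded by pairs
that $\cA$ reads. Thus Part~1 reduces small constant error to zero error.

Part~2 covers every constant error below $1/2$. The argument of~\cite{GKST}
gives $\lin(\cA)\le(c\log_2m)/2n$, so the case $K=1$ recovers the
exponential lower bound. Our dependence on $\gamma$ is much worse than that
of~\cite{KdW}; what is new is the structure.

The hypothesis on the length cannot be dropped.

\begin{theorem}
\label{thm:example}
Let $\alpha,\epsilon\in(0,1/2)$. There are
$s=O(\ln(1/\alpha)/(\alpha\epsilon))$ and
$K=\exp(O(\ln^2(1/(\alpha\epsilon))))$ with the following property. For
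every multiple $n$ of $s$, some $(2,2,\epsilon)$ smooth code of length
$m\le2^{Kn/2}$ has a decoder $\cA$ with $\lin(\cA)\le\alpha$.
\end{theorem}

Taking $n=s$ shows that, for unrestricted length, the threshold $1/n$ has
the right order.

\medskip
\noindent{\bf Remark: } Both theorems are about a given decoder. The
encoding need not resemble a linear map, since complementing an arbitrary
set of codewords does not affect a decoder that outputs parities.
\medskip

The proof of Theorem~\ref{thm:main} takes a random walk along the decoder's
pairs, and conditions on the event that its endpoints determine which
indices were used an odd number of times. Chain rules then show that the
posterior probabilities of these $n$ parities barely move in one step,
except for the parity of the index just used. We round these probabilities
to the vectors $v_j$.

Several ingredients come from elsewhere. The product $\epsilon K$ plays the
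role it has in the small-set expansion theorem of Arora, Barak and
Steurer~\cite{ABS} (see also~\cite{OW}), which finds a non-expanding set
but no labelling. Entropy increments of random walks are used
in~\cite{BDKY}, and revealing random coordinates is the method
of~\cite{Mon,RT}. Rounding many coordinates at a cost measured in Hellinger
distance follows~\cite{Raz,BHH}. Theorem~\ref{thm:example} adapts the
integrality gaps of~\cite{KV} and of the short code~\cite{BGH}.

\section{Preliminaries}

We collect some standard facts; see~\cite{CT,OD}. Entropy $H$, mutual
information $I$ and relative entropy $\KL$ are measured in nats. For random
variables $A,B$, we write $\Pr[B\mid A]$ for the conditional probability of
the observed value of $B$ given the observed value of $A$. If $A'$ is a
function of $A$ and $P$ is any conditional distribution, then
\begin{equation}
\label{eq:coarse}
\E\ln\frac{\Pr[B\mid A]}{P(B\mid A')}
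=I(A:B\mid A')+\E\ln\frac{\Pr[B\mid A']}{P(B\mid A')},
\end{equation}
and both terms on the right are nonnegative.

For distributions $P,Q$ and an event $\mathcal E$ we have Pinsker's
inequality for the total variation distance, and a bound for rare events:
\begin{equation}
\label{eq:pinsker}
\TV(P,Q)\le\sqrt{\KL(P\|Q)/2},\qquad
P(\mathcal E)\ln\frac1{Q(\mathcal E)}\le\KL(P\|Q)+\ln2.
\end{equation}
The Bhattacharyya coefficient $\BC(P,Q)=\sum_y\sqrt{P(y)Q(y)}$ is jointly
concave and is multiplicative over product distributions. It satisfies
$\KL\ge-2\ln\BC$ and $\BC^2\le1-\TV^2$. Hence
\begin{equation}
\label{eq:bc}
\TV\le\sqrt{2(1-\BC)},\qquad
\sum_y\min(P(y),Q(y))=1-\TV\ge\BC^2/2.
\end{equation}
We identify $p\in[0,1]$ with a Bernoulli distribution, and put
$\theta(p)=2\arcsin\sqrt p\in[0,\pi]$. Then $\theta(1-p)=\pi-\theta(p)$ and
$\BC(q,p)=\cos((\theta(q)-\theta(p))/2)$. From $-\ln\cos y\ge y^2/2$ and
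$\ln(1/p)\ge1-p$ we get
\begin{equation}
\label{eq:angle}
(\theta(q)-\theta(p))^2\le4\KL(q\|p),\qquad
\sin^2\theta(p)=4p(1-p)\le2H(p).
\end{equation}

Finally, a set $A\subseteq\F_2^n$ spans at most $\frac12|A|\log_2|A|$ edges
of the hypercube. Let $(\nu_u)_{u\in\F_2^n}$ be nonnegative numbers with
sum at most $1$, of which at most $N$ are nonzero. Integrating the bound
over the level sets of $\nu$ gives
\begin{equation}
\label{eq:iso}
\sum_{i\in[n]}\sum_u\min(\nu_u,\nu_{u+\be_i})\le\log_2N.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}

Let $X$ be uniform in $\F_2^n$. Put $\xi_i=(-1)^{X_i}$ and
$Y_j=(-1)^{\C(X)_j}$. An \emph{edge} from $j$ to $k\ne j$ with
\emph{colour} $i$ is a triple $e=(j,i,k)$. Write
$$\E[\xi_iY_jY_k]=\sigma(e)\cor(e),\qquad
\sigma(e)\in\{\pm1\},\quad\cor(e)\ge0,$$
with $\sigma(e)=1$ when $\cor(e)=0$. A labelling $v$ \emph{satisfies} $e$
if $v_j+v_k=\be_i$.

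A \emph{weighting} is a function $w\ge0$ on edges with
$w(j,i,k)=w(k,i,j)$. The weight of a set of edges counts both directions.
The degree of $j$ is $\mu(j)=\sum_{i,k}w(j,i,k)$. We call $w$
\emph{bipartite} if $[m]$ splits into two sides such that every edge of
positive weight joins them. We call $w$ \emph{$d$-spread} if
$\sum_kw(j,i,k)\le\mu(j)/d$ for all $i,j$.

Most of the work goes into labelling one set of positions well.

\begin{lemma}
\label{lem:local}
Let $w$ be a bipartite $d$-spread weighting of total weight $1$. Let $a>0$
satisfy $\sum_ew(e)\cor(e)\ge\exp(-a/2)$. Then there are a set
$T\subseteq[m]$ with $\mu(T)>0$ and a labelling of $T$ that satisfies edges
inside $T$ of weight at least $\kappa\mu(T)$. Here $\kappa$ may be either
of the following.
\begin{enumerate}
\item For any $\delta\in(0,1)$ and any even $t\ge2$,
$$\kappa=1-\delta-4\sqrt{a/\delta}-\sqrt{2a}
-\sqrt{\frac{a+(\ln m)/t}{2}}-\frac{2at}{\delta d}.$$
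\item If $a\ge1$ and $d\ge2\exp(132a)$,
$$\kappa=\exp\Big(-\exp(135a)\Big(1+\frac{\ln m}{d}\Big)\Big).$$
\end{enumerate}
\end{lemma}

We prove this through four claims. Discard the positions of degree zero,
and fix $\delta\in(0,1)$ and an even $t\ge2$. For $e=(j,i,k)$ let
$P(e)=w(e)/\mu(j)$ and $P'(e)=w(e)/\mu(k)$. These are distributions on the
edges leaving $j$ and on the edges entering $k$, respectively.

Consider the random walk that starts at $J_0\sim\mu$ and takes $t$ steps
according to $P$. Let its edges be $\Gamma_s=(J_{s-1},D_s,J_s)$, and let
$U^s=\be_{D_1}+\cdots+\be_{D_s}$. The first claim is the only one that uses
the codewords.

\begin{claim}
\label{claim:ends}
There is a function $g$ with $\Pr[U^t=g(J_0,J_t)]\ge\exp(-at)$.
\end{claim}
\begin{proof}
For each value of $X$ define a symmetric matrix $M$ and a unit vector $y$ by
$$M_{jk}=\sum_i\frac{w(j,i,k)\,\sigma(j,i,k)\,\xi_i}{\sqrt{\mu(j)\mu(k)}},
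\qquad y_j=\sqrt{\mu(j)}\,Y_j.$$
Then $\E_X\langle y,My\rangle\ge\exp(-a/2)$. As $t$ is even, convexity gives
$\langle y,M^ty\rangle\ge\langle y,My\rangle^t$, and then
$\E_X\langle y,M^ty\rangle\ge\exp(-at/2)$. Put
$\Sigma=\prod_s\sigma(\Gamma_s)$. Expanding $M^t$ as a sum over walks,
$$\exp(-at/2)\le
\E\big[Y_{J_0}Y_{J_t}\,\Sigma\,(-1)^{\langle X,U^t\rangle}\big]
\le\E_{J_0,J_t}\E_X\Big|\E\big[\Sigma\,(-1)^{\langle X,U^t\rangle}
\mid J_0,J_t,X\big]\Big|.$$
By Cauchy--Schwarz, and Parseval's identity in the variable $X$,
$$\exp(-at)\le\E\sum_u\Pr[U^t=u\mid J_0,J_t]^2
\le\E\max_u\Pr[U^t=u\mid J_0,J_t].$$
Let $g(J_0,J_t)$ be a maximizing $u$.
\end{proof}

From now on we \emph{condition the walk} on the event $U^t=g(J_0,J_t)$. The
relative entropy of the conditioned walk with respect to the original one
is at most $at$. Choose $s\in\{0,\ldots,t-1\}$ uniformly and independently,
and put
$$R=(s,J_0),\qquad\Gamma=(J,D,J')=\Gamma_{s+1},\qquad U=U^s,\qquad
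U'=U^{s+1}=U+\be_D.$$
Note that $R$ determines the side containing $J$, and that $J'$ lies on the
other side. Let $b=a+(\ln m)/t$.

The next claim says that the step $\Gamma$ looks much like an unconditioned
step, from either end. The length $m$ enters only through $b$.

\begin{claim}
\label{claim:step}
Let $L_0=\Pr[\Gamma\mid R,J,U]/P(\Gamma)$ and
$L_0'=\Pr[\Gamma\mid R,J',U']/P'(\Gamma)$. Then
\begin{enumerate}
\item $\E\ln L_0\le a$ and $\E\ln L_0'\le b$;
\item $I(U':\Gamma\mid R,J')=I(U:\Gamma\mid R,J)\le a$;
\item $H(U\mid R,J)\le at$.
\end{enumerate}
\end{claim}
\begin{proof}
{\bf Part 1:} Let $k_0$ be the relative entropy of the law of $J_0$ with
respect to $\mu$. The chain rule gives
\begin{equation}
\label{eq:budget}
k_0+\sum_{h=0}^{t-1}\E\ln
\frac{\Pr[\Gamma_{h+1}\mid J_0,\Gamma_1,\ldots,\Gamma_h]}{P(\Gamma_{h+1})}
\le at,
\end{equation}
and every term is nonnegative. By (\ref{eq:coarse}), conditioning only on
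$(J_0,J_h,U^h)$ does not increase the $h$-th term. Hence
$\E\ln L_0\le a-k_0/t$.

The pairs $(\Gamma,U)$ and $(\Gamma,U')$ determine each other, so
$$\ln L_0'-\ln L_0=\ln\frac{\Pr[J,U\mid R]}{\mu(J)}
-\ln\frac{\Pr[J',U'\mid R]}{\mu(J')}.$$
The expectation telescopes to $(\Phi_0-\Phi_t)/t$, where
$\Phi_h=\E\ln(\Pr[J_h,U^h\mid J_0]/\mu(J_h))$. We have
$\Phi_0=H(J_0)+k_0\le\ln m+k_0$. Since $J_0$ and $J_t$ determine $U^t$, the
number $\Phi_t$ is an average of relative entropies, so $\Phi_t\ge0$. This
gives $\E\ln L_0'\le b$.

{\bf Part 2:} The inequality follows from Part~1 and (\ref{eq:coarse}). For
the equality, note that $H(U'\mid R,\Gamma)=H(U\mid R,\Gamma)$, and that
telescoping gives
$$H(U'\mid R,J')-H(U\mid R,J)
=\frac{H(U^t\mid J_0,J_t)-H(U^0\mid J_0)}{t}=0.$$

{\bf Part 3:} Fix $h<t$ and let $\Lambda=(\Gamma_{h+1},\ldots,\Gamma_t)$.
Together $J_0$ and $\Lambda$ determine $U^t$, and therefore $U^h$. So
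$$H(U^h\mid J_0,J_h)=I(U^h:\Lambda\mid J_0,J_h)
\le I(\Gamma_1,\ldots,\Gamma_h:\Lambda\mid J_0,J_h).$$
By (\ref{eq:coarse}), the right side is at most the sum of the last $t-h$
terms of (\ref{eq:budget}), and so at most $at$. Now average over $h$.
\end{proof}

We next pass from the vectors $U,U'$ to their individual coordinates. Let
$\ell=\lceil\delta n\rceil$. Independently of everything else, choose a
uniform size in $\{0,\ldots,\ell-1\}$ and a uniform set $S\subseteq[n]$ of
that size. Thus $\Pr[D\in S]\le\delta$. Put $Z=(R,S,U_S)$ and
$Z'=(R,S,U'_S)$, so that $Z=Z'$ whenever $D\notin S$. For $l\notin S$ define
$$p_l=\Pr[U_l=1\mid Z,J],\qquad p'_l=\Pr[U'_l=1\mid Z',J'].$$
Let $\bar p$ be $p'$ with the entry $p'_D$, if $D\notin S$, replaced by
$1-p'_D$. Define
$$\Delta^2=\sum_{l\notin S}(\theta(p_l)-\theta(\bar p_l))^2,\qquad
L=\frac{\Pr[\Gamma\mid Z,J]}{P(\Gamma)},\qquad
L'=\frac{\Pr[\Gamma\mid Z',J']}{P'(\Gamma)}.$$
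By Claim~\ref{claim:step} and (\ref{eq:coarse}),
\begin{equation}
\label{eq:L}
\E\ln L\le a,\qquad\E\ln L'\le b.
\end{equation}

\begin{claim}
\label{claim:pin}
We have $\E\Delta^2\le16a/\delta$ and
$\E\sum_{l\notin S}H(p_l)\le at/\delta$. Moreover,
$$\E\big[\one(D\notin S,\ U'_D=1)\ln(1/p'_D)\big]\le a/\delta+\ln2.$$
\end{claim}
\begin{proof}
Let $q_l=\Pr[U_l=1\mid Z,\Gamma]$ and $q'_l=\Pr[U'_l=1\mid Z',\Gamma]$.
Reveal the coordinates of $U$ in a uniformly random order, and consider the
chain rule for $I(U:\Gamma\mid R,J)$. Its first $\ell$ terms average to at
most $a/\ell$. The term following a revealed set $S$ is the average over
$l\notin S$ of $I(U_l:\Gamma\mid R,J,U_S)$, which equals
$\E\KL(q_l\|p_l)$ for that set $S$. The same argument applies to $U'$.
Since $n/\ell\le1/\delta$,
\begin{equation}
\label{eq:pin}
\E\sum_{l\notin S}\KL(q_l\|p_l)\le a/\delta,\qquad
\E\sum_{l\notin S}\KL(q'_l\|p'_l)\le a/\delta.
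\end{equation}
Applying it to $H(U\mid R,J)$ gives the bound on the entropies.

The pairs $(Z,\Gamma)$ and $(Z',\Gamma)$ determine each other. So
$q'_l=q_l$ for $l\ne D$, and $q'_D=1-q_D$ if $D\notin S$. In both cases
$$|\theta(p_l)-\theta(\bar p_l)|\le
|\theta(p_l)-\theta(q_l)|+|\theta(q'_l)-\theta(p'_l)|.$$
Now (\ref{eq:angle}) and (\ref{eq:pin}) give $\E\Delta^2\le16a/\delta$.

The last expectation in the claim equals
$\E[\one(D\notin S)\,q'_D\ln(1/p'_D)]$. Its bound follows from
(\ref{eq:pin}) and $q\ln(1/p)\le\KL(q\|p)+\ln2$.
\end{proof}

It remains to round the probabilities to bits. We allow a coordinate to be
erased, and we group positions according to which coordinates were erased.
A \emph{rule} assigns to each $r\in[0,1]$ a distribution $G(r)$ on
$\{0,1,*\}$ whose support does not contain both $0$ and $1$. Let $G_p$ be
the product of the $G(p_l)$ over $l\notin S$. Define
$$\rho=\sum_{y:\,y_D\ne*}\min\big(G_p(y),\,G_{p'}(y+\be_D)\big)$$
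if $D\notin S$, and $\rho=0$ otherwise.

\begin{claim}
\label{claim:round}
For every rule, the conclusion of Lemma~\ref{lem:local} holds with
$\kappa=\E[\rho/\max(L,L')]$.
\end{claim}
\begin{proof}
Fix a possible value $z$ of $Z$ or $Z'$. It specifies $S$ and the side
containing $J$, which we call the left side. Fix also a set
$F\subseteq[n]\setminus S$.

Let $j$ be on the left with $\Pr[Z=z,J=j]>0$, and let $p$ be the vector
belonging to $(z,j)$. At most one string $y$ in the support of $G_p$ has
its stars exactly on $F$. If there is one, put
$$\phi(j)=\Pr[Z=z,J=j]\,G_p(y)/\mu(j),$$
and let $v_j$ agree with $y$ outside $S\cup F$ and vanish on $S\cup F$. For
all other $j$ on the left, put $\phi(j)=0$. Treat the right side in the
same way, using $Z'$, $J'$ and $p'$. Each side contributes one probability
distribution, so
\begin{equation}
\label{eq:mass}
\sum_{z,F}\sum_j\mu(j)\phi(j)=2.
\end{equation}

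Consider $e=(j,i,k)$ with $i\notin S$ and $\lambda=\Pr[Z=z,\Gamma=e]>0$.
Then also $\Pr[Z'=z,\Gamma=e]=\lambda$. Each nonzero term $y$ of $\rho$ has
a different star set $F$, and the labelling for $(z,F)$ satisfies $e$. By
the definitions of $L$ and $L'$, for this $F$ we have
$$w(e)\phi(j)=\lambda\,G_p(y)/L,\qquad
w(e)\phi(k)=\lambda\,G_{p'}(y+\be_i)/L'.$$
Summing, and counting both directions of each edge, we get
\begin{equation}
\label{eq:sat}
\sum_{z,F}\ \sum_{(j,i,k)\ \mathrm{satisfied}}
w(j,i,k)\min(\phi(j),\phi(k))\ge2\kappa.
\end{equation}
Let $T_h=\{j:\phi(j)>h\}$. The left side of (\ref{eq:mass}) is the sum over
$(z,F)$ of $\int_0^\infty\mu(T_h)\,dh$. The left side of (\ref{eq:sat}) is
the same expression with $\mu(T_h)$ replaced by the satisfied weight inside
$T_h$. So some nonempty $T_h$ is as required.
\end{proof}

\begin{proof} {\bf[Lemma~\ref{lem:local}]}
For $\beta\in[0,\pi]$, let $N_\beta$ give the symbol $*$ probability
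$\sin^2\beta$. It gives the remaining probability to $0$ if $\beta<\pi/2$,
and to $1$ if $\beta>\pi/2$. Then
\begin{equation}
\label{eq:N}
\BC(N_\beta,N_{\beta'})=\sin\beta\sin\beta'+\max(0,\cos\beta\cos\beta')
\ge\max(0,\cos(\beta-\beta')).
\end{equation}

{\bf Part 1:} Use the rule $G(r)=N_{\theta(r)}$. Replacing $r$ by $1-r$
swaps $0$ and $1$, so $G_{p'}(y+\be_D)=G_{\bar p}(y)$ when $D\notin S$. By
(\ref{eq:N}) and $\cos y\ge1-y^2/2$, we have
$\BC(G_p,G_{\bar p})\ge1-\Delta^2/2$. Hence $\TV(G_p,G_{\bar p})\le\Delta$
by (\ref{eq:bc}). It follows that
\begin{eqnarray*}
\frac{\rho}{\max(L,L')} &\ge& 1-\one(D\in S)-\Delta
-\one(D\notin S)\,4p_D(1-p_D)\\
&& {}-(1-1/L)_+-(1-1/L')_+ .
\end{eqnarray*}
The first two losses have means at most $\delta$ and $4\sqrt{a/\delta}$.

Compare the law of $(Z,\Gamma)$ with the law obtained by keeping $(Z,J)$
and redrawing $\Gamma$ from $P$. Their total variation distance is
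$\E(1-1/L)_+$. It is at most $\sqrt{a/2}$ by (\ref{eq:pinsker}) and
(\ref{eq:L}). Likewise $\E(1-1/L')_+\le\sqrt{b/2}$. A redrawn edge has any
given colour with probability at most $1/d$. So by (\ref{eq:angle}) and
Claim~\ref{claim:pin},
$$\E\big[\one(D\notin S)\,4p_D(1-p_D)\big]
\le\sqrt{a/2}+\frac2d\,\E\sum_{l\notin S}H(p_l)
\le\sqrt{a/2}+\frac{2at}{\delta d}.$$
Adding the losses and applying Claim~\ref{claim:round} proves Part~1.

{\bf Part 2:} Take $\delta=1/10$ and $\tau=\exp(-110a)$. Let $t$ be the
largest even integer not exceeding $d\exp(-132a)$. Then
$t\ge d\exp(-132a)/2$. Each of the following six events has probability at
most $1/10$.
\begin{itemize}
\item $D\in S$.
\item $\Delta^2>1600a$. This is Claim~\ref{claim:pin} with Markov's
inequality.
\item $\ln L>10(b+1)$. Indeed
$\E(\ln L)_+\le\E\ln L+\E[1/L]\le b+1$.
\item $\ln L'>10(b+1)$, for the same reason.
\item $D\notin S$, $U'_D=1$ and $p'_D<\tau$. By Claim~\ref{claim:pin}, the
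probability is at most $(10a+\ln2)/(110a)$.
\item $D$ lies in
$\mathcal B=\{l:U_l=1\}\cup\{l\notin S:p_l>\tau/4\}$. To see this, note
that $U$ has at most $t$ ones. So $\sum_lp_l\le t$ and
$|\mathcal B|\le5t/\tau$. The set $\mathcal B$ is determined by
$(R,S,J,U)$. An edge redrawn from $P$ has its colour in $\mathcal B$ with
probability at most $5t/(\tau d)\le\exp(-20a)$. By (\ref{eq:pinsker}) and
$\E\ln L_0\le a$, the true probability is at most $(a+\ln2)/(20a)$.
\end{itemize}
With probability at least $2/5$ none of them occurs. In that case
$D\notin S$, $p_D\le\tau/4$ and $U'_D=1$, and so $p'_D\ge\tau$.

Let $\beta(r)$ be $0$ for $r\le\tau/4$, be $\pi$ for $r\ge\tau$, and be
affine in $\theta(r)$ in between. Since
$\theta(\tau)-\theta(\tau/4)\ge\sqrt\tau$, it is
$(\pi/\sqrt\tau)$-Lipschitz as a function of $\theta(r)$. Let $G(r)$ be the
equal mixture of $N_{\beta(r)}$ and the point mass at $*$. By concavity and
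(\ref{eq:N}), with $y=\beta(r)-\beta(r')$,
$$\BC(G(r),G(r'))\ge\tfrac12+\tfrac12\max(0,\cos y)\ge\exp(-y^2/2).$$
For the last step, use $\cos^2(y/2)\ge1-y^2/4\ge\exp(-y^2/2)$ if
$|y|\le\pi/2$, and $\exp(-\pi^2/8)<1/2$ otherwise.

Suppose that none of the six events occurs. Then $G(p_D)$ gives $0$
probability $1/2$, and $G(p'_D)$ gives $1$ probability $1/2$. On the other
coordinates, the two product distributions have
$\BC\ge\exp(-\pi^2\Delta^2/2\tau)$. By (\ref{eq:bc}),
$\rho\ge\frac14\exp(-1600\pi^2a/\tau)$. Therefore
$$\E\frac{\rho}{\max(L,L')}\ge
\frac1{10}\exp\big(-10(b+1)-1600\pi^2a\exp(110a)\big).$$
We have $b\le a+2\exp(132a)(\ln m)/d$ and $1600\pi^2a\le\exp(11a)$. So this
is at least the stated $\kappa$, and Claim~\ref{claim:round} applies.
\end{proof}

Repeated use of Lemma~\ref{lem:local} labels the whole graph.

\begin{lemma}
\label{lem:global}
Let $w$ be a bipartite weighting of total weight $W$, with
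$\sum_kw(j,i,k)\le c/(2nm)$ for all $i,j$. Let $\eta,a>0$ and
$d=2\eta n/c$. Suppose that whenever the edges inside a set of positions
have weight at least $\eta$, their weighted average of $\cor$ is at least
$\exp(-a/2)$. Let $\kappa>0$ be one of the values in
Lemma~\ref{lem:local}. Then some labelling satisfies weight at least
$\frac{\kappa}{2-\kappa}(W-3\eta)$.
\end{lemma}
\begin{proof}
Start with $V=[m]$, and repeat the following while the weight inside $V$ is
at least $\eta$. Degrees are taken inside the current $V$.

If some position has degree below $\eta/m$, delete it. All such steps
together remove weight at most $2\eta$. Otherwise the restriction of $w$ to
$V$ is $d$-spread. Normalize it, apply Lemma~\ref{lem:local}, keep the
labelling of $T$, and delete $T$. If the satisfied weight inside $T$ is
$u$, then the degrees of $T$ sum to at most $u/\kappa$. So the weight
removed is at most $2u/\kappa-u$.

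Steps of the second kind remove weight at least $W-3\eta$ in total. Their
sets $T$ are disjoint, so their labellings can be combined.
\end{proof}

We can now return to the decoder.

\medskip
\begin{proof} {\bf[Theorem~\ref{thm:main}]}
Put $w(j,i,k)=\Pr[Q_i=\{j,k\}]/(2n)$. This weighting has total weight at
most $1$, and $\sum_kw(j,i,k)\le c/(2nm)$. The largest weight that a
labelling satisfies is $\lin(\cA)$. We will set some weights to zero and
apply Lemma~\ref{lem:global}. Let $y_{ij}=|\E[\xi_iY_j]|$. Smoothness and
Bessel's inequality give, for uniform $i$,
\begin{equation}
\label{eq:single}
\E_{i,Q_i}\sum_{j\in Q_i}y_{ij}^2
\le\frac{c}{nm}\sum_j\sum_iy_{ij}^2\le\frac cn.
\end{equation}

{\bf Part 1:} We may assume $\epsilon>0$, since the case $\epsilon=0$
follows by taking a limit. Let $\delta=(\epsilon K)^{1/6}$. We may also
assume $\delta\le1/50$ and $n\ge c$.

For each $(i,Q_i)$, fix a $\pm1$-valued function of the bits read that
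predicts $\xi_i$ with the least error. These errors have mean at most
$\epsilon$, so they exceed $1/8$ with probability at most $8\epsilon$.
Suppose the error is at most $1/8$ and the predictor is not $\pm Y_jY_k$.
It cannot be constant, so it is $\pm Y_j$ or has the form
$(\pm1\pm Y_j\pm Y_k\pm Y_jY_k)/2$. Its correlation with $\xi_i$ is at
least $3/4$. This forces $\sum_{j\in Q_i}y_{ij}\ge1/2$, and hence
$\sum_{j\in Q_i}y_{ij}^2\ge1/8$. By (\ref{eq:single}), this has probability
at most $8c/n$.

Keep only the edges whose predictor is $\pm Y_jY_k$. They have weight at
least $1-8\epsilon-8c/n$, and they satisfy
$\sum_ew(e)(1-\cor(e))\le2\epsilon$.

Next choose $x$ uniformly, let $\bar x$ be its complement, and put $j$ on
side $\C(x)_j+\C(\bar x)_j\in\F_2$. An edge joins the two sides if its
predictor is correct on both $x$ and $\bar x$. This fails with probability
at most $1-\cor(e)$. So for some $x$, deleting further weight at most
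$2\epsilon$ leaves a bipartite weighting with $W\ge1-10\epsilon-8c/n$.

Take $\eta=\delta$, so that $d=2\delta n/c$. Any set of remaining edges of
weight at least $\eta$ has average correlation at least
$$1-2\epsilon/\delta=1-2\delta^5/K\ge\exp(-4\delta^5/K).$$
So we may take $a=8\delta^5/K$. Choose an even $t$ between $Kn/(c\delta^2)$
and twice that number. Then $(\ln m)/t\le\delta^2$, and
$$4\sqrt{a/\delta}+\sqrt{2a}\le\delta,\qquad
\sqrt{\frac{a+(\ln m)/t}{2}}\le\delta,\qquad
\frac{2at}{\delta d}\le16\delta.$$
Thus $\kappa\ge1-19\delta$ in Part~1 of Lemma~\ref{lem:local}. Since
$\kappa/(2-\kappa)\ge2\kappa-1$, Lemma~\ref{lem:global} gives
$$\lin(\cA)\ge W-41\delta\ge1-50\delta-8c/n.$$

{\bf Part 2:} Given $(i,Q_i)$, the decoder's expected $\pm1$ output is a
multilinear polynomial in the bits read, with coefficients in $[-1,1]$. Its
correlation with $\xi_i$ has mean at least $\gamma$. By (\ref{eq:single})
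and Cauchy--Schwarz,
$$\sum_ew(e)\cor(e)\ge\gamma-\sqrt{2c/n}\ge\gamma/2$$
once $B$ is large enough. So the edges with $\cor(e)\ge\gamma/4$ have
weight at least $\gamma/4$. A random bipartition shows that they contain a
bipartite weighting with $W\ge\gamma/8$.

Take $\eta=\gamma/48$ and $a=2\ln(4/\gamma)\ge1$, so that
$d=\gamma n/(24c)$. For large enough $B$, the hypothesis on $n/c$ gives
$d\ge2\exp(132a)$. Also $(\ln m)/d\le24K/\gamma$. Lemma~\ref{lem:global},
with Part~2 of Lemma~\ref{lem:local}, gives
$$\lin(\cA)\ge\frac{\gamma}{32}
\exp\Big(-(4/\gamma)^{270}(1+24K/\gamma)\Big).$$
The choice $B=600$ suffices throughout.
\end{proof}

\section{Proof of Theorem~\ref{thm:example}}

We use the following theorem of Bhattacharyya, Kopparty, Schoenebeck, Sudan
and Zuckerman~\cite[Theorem~1]{BKSSZ}. There is a constant
$0<\epsilon_1\le1/4$ with this property. If $h:\F_2^s\to\F_2$ has relative
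distance $\zeta$ from the polynomials of degree at most $k$, where $k<s$,
then $h$ sums to $1$ over a random $(k+1)$-dimensional affine subspace with
probability at least $\min(2^k\zeta,\epsilon_1)$.

In this section we set
$$r=\Big\lceil\frac{\ln(8/\alpha)}{\epsilon}\Big\rceil,\qquad
d=\Big\lceil\log_2\frac r{\epsilon_1}\Big\rceil,\qquad
\tau=\Big(\frac{\alpha}{8\cdot3^r}\Big)^4,\qquad
s=d+2+\Big\lceil\frac{2\log_2(1/\tau)}{\alpha}\Big\rceil.$$
Let $\mathcal P$ be the space of polynomial functions $\F_2^s\to\F_2$ of
degree at most $d$. Let $g\in\mathcal P$ be the sum of the indicators of
$N$ independent uniform affine subspaces of codimension $d$, where $N$ is
Poisson with mean $\epsilon2^d$. For every $x$ we have
$\Pr[g(x)=1]\le\epsilon$.

Adding $g$ makes a polynomial unlikely to pass between two sets if one of
them is small. The argument is the one in~\cite{BGH}.

\begin{claim}
\label{claim:sse}
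Let $A,A'\subseteq\mathcal P$ have densities $\nu,\nu'$ with
$\min(\nu,\nu')\le\tau$. For uniform $f\in\mathcal P$,
$\Pr[f\in A,\ f+g\in A']\le(\alpha/4)\sqrt{\nu\nu'}$.
\end{claim}
\begin{proof}
The characters of $\mathcal P$ are $\chi_h(f)=(-1)^{\sum_xh(x)f(x)}$, where
$h$ is taken modulo the polynomials of degree at most $s-d-1$. Choose each
$h$ of least Hamming weight $|h|$ in its coset. If $h$ sums to $1$ over a
random subspace of the kind above with probability $u$, then
$\E\chi_h(g)=\exp(-2\epsilon2^du)$. The quoted theorem gives
$u\ge\min(|h|2^{-d-1},\epsilon_1)$. So
$0<\E\chi_h(g)\le\exp(-\epsilon r)\le\alpha/8$ whenever $|h|>r$.

Let $\Pi$ be the orthogonal projection onto the characters with $|h|\le r$.
A function in its range has degree at most $r$ in the variables
$(-1)^{f(x)}$. These variables are $4r$-wise independent, because
$\mathcal P$ has dual distance $2^{d+1}>4r$. So Bonami's
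inequality~\cite{OD} gives $\|\Pi\one_A\|_4\le3^{r/2}\|\Pi\one_A\|_2$.
H\"older's inequality gives
$\|\Pi\one_A\|_2^2\le\nu^{3/4}\|\Pi\one_A\|_4$. Hence
$\|\Pi\one_A\|_2\le3^{r/2}\nu^{3/4}$, and similarly for $A'$. The
probability in question is therefore at most
$$3^r(\nu\nu')^{3/4}+\frac\alpha8\sqrt{\nu\nu'}
\le\Big(3^r\tau^{1/4}+\frac\alpha8\Big)\sqrt{\nu\nu'}
=\frac\alpha4\sqrt{\nu\nu'}.$$
\end{proof}

\begin{proof} {\bf[Theorem~\ref{thm:example}]}
Split the message into blocks $x^{(1)},\ldots,x^{(n/s)}\in\F_2^s$. The
positions are the tuples $(f_1,\ldots,f_{n/s})\in\mathcal P^{n/s}$, and the
bit stored at such a position is $\sum_bf_b(x^{(b)})$. Since
$\dim\mathcal P\le s^{d+1}$, we have $\log_2m\le ns^d$. So we may take
$K=2s^d$, and both $s$ and $K$ have the stated size.

To decode bit $i$ of block $b$, read a uniform position and the position
obtained from it by adding $x_i+g$ to $f_b$. Here $x_i$ denotes the $i$-th
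coordinate function. Output the parity of the two bits. Each probe is
uniform, and the answer is wrong only if $g(x^{(b)})=1$. So the code is
$(2,2,\epsilon)$ smooth.

Take any labelling. Fix $b$ and the polynomials of the other blocks, and
project the labels onto the coordinates of block $b$. This gives a map
$v:\mathcal P\to\F_2^s$. It suffices to show that
$$\Pr_{i,f,g}[v(f+x_i+g)=v(f)+\be_i]\le\alpha.$$
Let $\nu_u$ be the density of $v^{-1}(u)$, and split the probability
according to $u=v(f)$. Translation by $x_i$ preserves densities. By
Claim~\ref{claim:sse} and Cauchy--Schwarz, the terms with
$\min(\nu_u,\nu_{u+\be_i})\le\tau$ contribute at most $\alpha/4$.

Every other term is at most $\min(\nu_u,\nu_{u+\be_i})$, because both
probes are uniform. At most $1/\tau$ labels have $\nu_u>\tau$. By
(\ref{eq:iso}), these terms contribute at most
$\log_2(1/\tau)/s\le\alpha/2$.
\end{proof}

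\section{Conclusion}

For constant $c$ and large $n$, a binary non-adaptive $2$-probe decoder of
length $2^{O(n)}$ cannot get far from the hypercube. A constant fraction of
its pairs decode a linear code exactly, and almost all of them do when the
error is a small enough constant. Two quantitative gaps remain. Linear
value $0.99$ is guaranteed up to $K=\Omega(1/\epsilon)$ and can fail at
$K=\exp(O(\ln^2(1/\epsilon)))$; we do not know where the transition lies.
We also do not know whether the bound in Part~2 of Theorem~\ref{thm:main}
can be made polynomial in $\gamma/K$.

\begin{thebibliography}{99}

\bibitem{ABS} S.~Arora, B.~Barak and D.~Steurer. Subexponential algorithms
for unique games and related problems. FOCS 2010.

\bibitem{BGH} B.~Barak, P.~Gopalan, J.~H{\aa}stad, R.~Meka, P.~Raghavendra
and D.~Steurer. Making the long code shorter. FOCS 2012. arXiv:1111.0405.

\bibitem{BHH} B.~Barak, M.~Hardt, I.~Haviv, A.~Rao, O.~Regev and
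D.~Steurer. Rounding parallel repetitions of unique games. FOCS 2008.

\bibitem{BRW} A.~Ben-Aroya, O.~Regev and R.~de~Wolf. A hypercontractive
inequality for matrix-valued functions with applications to quantum
computing and LDCs. FOCS 2008. arXiv:0705.3806.

\bibitem{BDKY} I.~Benjamini, H.~Duminil-Copin, G.~Kozma and A.~Yadin.
Disorder, entropy and harmonic functions. \emph{Annals of Probability} 43,
2015.

\bibitem{BKSSZ} A.~Bhattacharyya, S.~Kopparty, G.~Schoenebeck, M.~Sudan and
D.~Zuckerman. Optimal testing of Reed--Muller codes. FOCS 2010.
arXiv:0910.0641.

\bibitem{CMM} M.~Charikar, K.~Makarychev and Y.~Makarychev. Near-optimal
algorithms for unique games. STOC 2006.

\bibitem{CT} T.~Cover and J.~Thomas. \emph{Elements of Information Theory}.
Wiley, second edition, 2006.

\bibitem{GKST} O.~Goldreich, H.~Karloff, L.~Schulman and L.~Trevisan. Lower
bounds for linear locally decodable codes and private information
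retrieval. \emph{Computational Complexity} 15, 2006.

\bibitem{Jain} R.~Jain. Towards a classical proof of exponential lower
bound for $2$-probe smooth codes. arXiv:cs/0607042, 2006.

\bibitem{KT} J.~Katz and L.~Trevisan. On the efficiency of local decoding
procedures for error-correcting codes. STOC 2000.

\bibitem{KdW} I.~Kerenidis and R.~de~Wolf. Exponential lower bound for
$2$-query locally decodable codes via a quantum argument. \emph{Journal of
Computer and System Sciences} 69, 2004.

\bibitem{KV} S.~Khot and N.~Vishnoi. The unique games conjecture,
integrality gap for cut problems and embeddability of negative type metrics
into $\ell_1$. FOCS 2005.

\bibitem{Mon} A.~Montanari. Estimating random variables from random sparse
observations. \emph{European Transactions on Telecommunications} 19, 2008.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.

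\bibitem{OW} R.~O'Donnell and D.~Witmer. Markov chain methods for small-set
expansion. arXiv:1204.4688, 2012.

\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global
cardinality constraints using SDP hierarchies. SODA 2012.

\bibitem{Raz} R.~Raz. A counterexample to strong parallel repetition. FOCS
2008.

\bibitem{Woodruff} D.~Woodruff. Corruption and recovery-efficient locally
decodable codes. RANDOM 2008.

\end{thebibliography}

\end{document}
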